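\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Wff}{W_{f\!f}}
\newcommand{\osc}{\operatorname{osc}}

\title{An Exact Graph Condition for Localizability of Two-Neighbor\\ Dynamic Networks via Complex Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

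\begin{abstract}
Moving agents need not stay in generic position, so this paper asks which sensing graphs keep a planar network localizable at \emph{every} collision-free configuration. Firstly, for networks with at least two leaders and exactly two neighbors per follower, we prove that a follower has this property if and only if a polynomial-time merging rule joins it to the leaders. For any other follower there is a configuration at which no method recovers its position from the local relative positions. This replaces the $\kappa$-layer condition of Fang, Xie and Li, which turns out to be neither necessary nor, as stated, sufficient. Secondly, when the rule joins all followers to the leaders and the inter-agent distances are bounded above and away from zero, their distributed protocol converges at an explicit exponential rate. Thirdly, the characterization is extended to $\R^r$, for $r$ neighbors per follower, at least $r$ leaders, and configurations in which any $r$ agents are affinely independent. Fourthly, if planar followers may use three neighbors, deciding localizability at every collision-free configuration is equivalent to deciding infeasibility of polynomial equations over $\CC$, and is therefore coNP-hard.
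\end{abstract}

\section{Introduction}

A team of vehicles can hold a formation or survey an area only if its members know where they are. In network localization, a few leaders know their positions, and the followers infer theirs from measurements of their neighbors. The first question is whether the data determine the positions at all.

Graph conditions for this question are known for several kinds of measurements: (1) distances \cite{aspnes,jt}, including the linear methods based on barycentric coordinates \cite{khan,diao}; (2) bearings and angles \cite{hj,hjzs}; (3) relative positions in unaligned local frames, where the condition is that every follower be two-reachable from the leaders \cite{lfd}. The exact conditions among these describe \emph{generic} configurations. This is a drawback in dynamic networks, because a formation is often steered on purpose to a symmetric or partly collinear shape. One would like a graph that works whenever the agents do not collide.

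Fang, Xie and Li \cite{fxl} addressed this problem. Each of their followers forms one linear complex constraint with two neighbors. Their graph condition \cite[Theorem 4.2]{fxl} states that a so-called $\kappa$-layer graph is localizable at every collision-free configuration. It is offered as a sufficient condition only. Moreover, it needs a correction: Section \ref{examples} gives a $\kappa$-layer graph on six agents that is not localizable when the agents form a regular hexagon. We determine exactly which two-neighbor graphs have the desired property, and exactly which followers have it in the remaining two-neighbor graphs.

The closest mathematical work lies outside the localization literature. Solutions of the complex constraints are liftings in the sense of scene analysis, whose generic theory is due to Whiteley \cite{whiteley}; see also \cite{gglt} and the recent treatment in \cite{dlmm}. Castravet and Tevelev \cite[Theorem 1.5]{ct} proved that each set system of a certain kind, called an irreducible hypertree, defines a nonempty divisor in the moduli space of distinct points on the complex projective line. The determinant of a system of triples factors into differences of points and equations of such divisors \cite[Section 4.1]{lost}; see also \cite{lpst}. The criterion below for invertibility of the \emph{whole planar} constraint matrix can also be deduced from these results, and we do not claim that algebraic fact as new. Our argument does not use them. It treats each follower separately, gives real configurations that defeat nonlinear methods too, and works in every dimension. To our knowledge these statements are new. The contributions are as follows.
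\begin{enumerate}[(1)]
\item With two neighbors per follower, one graph condition is shown to be necessary and sufficient for a given follower to be recoverable at every collision-free configuration, both by the complex constraints and by arbitrary methods (Theorem \ref{main}). It also determines the $\kappa$-layer graphs with two neighbors per follower for which the claim of \cite{fxl} is true (Corollary \ref{layer}).
\item For motions with distances bounded above and away from zero, the same condition gives exponential convergence of the protocol of \cite{fxl}. When it fails, no estimator converges on all such motions (Theorem \ref{stability}).
\item With $r$ neighbors per follower, the characterization holds for local relative positions in $\R^r$ and for barycentric coordinates in $\R^{r-1}$, over all configurations in which any $r$ agents are affinely independent (Theorem \ref{higher}).
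\item With up to three neighbors per follower, the planar problem is complete for infeasibility of polynomial equations: over $\CC$ for the complex constraints, and over $\R$ for arbitrary methods (Theorem \ref{hard}).
\end{enumerate}

Section \ref{problem} fixes the notation and the problem, and Section \ref{constraint} recalls the complex constraint. Section \ref{localizability} proves the graph condition, which is applied to distributed localization in Section \ref{protocol}. Sections \ref{dimension} and \ref{three} treat higher dimensions and three neighbors. Section \ref{examples} contains examples, and Section \ref{conclusion} concludes.

\section{Notations and Problem Statement}\label{problem}

\subsection{Notations}

We write $\iota$ for the imaginary unit, $\bar a$ for the conjugate of $a\in\CC$, and $A^H$ for the conjugate transpose of a matrix. The symbol $\F$ stands for $\R$ or $\CC$. The directed sensing graph $\G$ has agent set $\V=\{1,\dots,n\}$, leaders $\V_l=\{1,\dots,m\}$ and followers $\V_f=\V\setminus\V_l$, where $2\le m<n$. Follower $i$ senses a set $\N_i\subseteq\V\setminus\{i\}$ of at least two neighbors, and
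\[
B_i=\{i\}\cup\N_i .
\]
A planar configuration is a vector $p\in\CC^n$, with leader part $p_l$ and follower part $p_f$. It is \emph{collision-free} if its entries are distinct. Put $e_{ij}=p_j-p_i$. Follower $i$ measures the local relative positions $e_{ij}\exp(\theta_i\iota)$, $j\in\N_i$, where the orientation $\theta_i$ is unknown.

A family of points in an affine space is \emph{$r$-independent} if any $r$ of them are affinely independent. Thus $2$-independent means collision-free, and $3$-independent means that no three points are collinear.

\subsection{Problem Statement}

A dynamic network $(\G,p(t))$ may visit any collision-free configuration. We want to decide from $\G$ alone which followers can be recovered wherever the network goes. The following notion does not refer to a particular method.

\begin{defn}
A configuration $q$ is \emph{indistinguishable} from $p$ if $q_l=p_l$ and, for each follower $i$, there is an angle $\vartheta_i$ with $q_j-q_i=(p_j-p_i)\exp(\vartheta_i\iota)$ for all $j\in\N_i$. Follower $v$ is \emph{identifiable} at $p$ if $q_v=p_v$ for every such $q$.
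\end{defn}

For suitable local frames, indistinguishable configurations give the same leader positions and the same measurements.

\section{Complex Constraint}\label{constraint}

Let $p$ be collision-free. For distinct $j,k\in\N_i$, the complex constraint of \cite{lfd,fxl} on an unknown $z\in\CC^n$ is
\begin{equation}\label{cc}
w_{ij}(z_j-z_i)+w_{ik}(z_k-z_i)=0,\qquad w_{ij}=\frac1{e_{ij}},\quad w_{ik}=-\frac1{e_{ik}} .
\end{equation}
Using local relative positions in place of $e_{ij},e_{ik}$ multiplies \eqref{cc} by a number of modulus one. So follower $i$ can form the constraint from its own data.

\begin{lemma}\label{affine}
(\textbf{Property of Complex Constraint}) A vector $z$ satisfies \eqref{cc} for all distinct $j,k\in\N_i$ if and only if there are $\alpha,\beta\in\CC$ with $z_u=\alpha+\beta p_u$ for all $u\in B_i$.
\end{lemma}

\begin{proof}
The constraints say that $(z_j-z_i)/e_{ij}$ has the same value $\beta$ for all $j\in\N_i$.
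\end{proof}

\section{Localizability of Dynamic Network}\label{localizability}

\begin{defn}\label{defloc}
Follower $v$ is \emph{localizable} at a collision-free configuration $p$ if every solution $q$ of the constraints \eqref{cc} with $q_l=p_l$ has $q_v=p_v$. The network is localizable at $p$ if all followers are.
\end{defn}

\begin{assumption}\label{two}
Every follower has exactly two neighbors.
\end{assumption}

\begin{remark}
In \cite{fxl} a follower may have more neighbors, but it forms one constraint with two of them. Assumption \ref{two} then holds for the graph of the neighbors in use. Followers that use more neighbors are the subject of Section \ref{three}.
\end{remark}

\subsection{Algebraic Condition for Localizability}

Under Assumption \ref{two}, the negatives of the left sides of \eqref{cc} form a vector $W_fz=W_{fl}z_l+\Wff z_f$ with $\Wff$ square. The network is localizable at $p$ if and only if $\Wff$ is invertible \cite[Theorem 4.1]{fxl}. For a single follower we use the language of scene analysis \cite{whiteley}.

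\begin{defn}
A \emph{lifting} of points $x_u\in\F^{d}$, $u\in\V$, is a vector $z\in\F^n$ that vanishes on $\V_l$ and, on each set $B_i$, agrees with some $\F$-affine function of $x_u$.
\end{defn}

\begin{lemma}\label{algebraic}
(\textbf{Algebraic Condition}) The following hold for any numbers of neighbors.
\begin{enumerate}[(1)]
\item Follower $v$ is localizable at a collision-free $p$ if and only if $z_v=0$ for every complex lifting $z$ of $p$. In that case $v$ is identifiable at $p$.
\item If $x_1,\dots,x_n$ are distinct real numbers and $z$ is a real lifting of $x$, then $x+\iota z$ and $x-\iota z$ are collision-free and indistinguishable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{affine}, the solutions in Definition \ref{defloc} are the vectors $p+z$ with $z$ a lifting. Every configuration indistinguishable from $p$ is such a solution.

(2) Both configurations have distinct real parts, and they agree on $\V_l$. If $z_u=\alpha+\beta x_u$ on $B_i$, their relative positions on $B_i$ are $(x_j-x_i)(1\pm\iota\beta)$. The ratio $(1-\iota\beta)/(1+\iota\beta)$ has modulus one and does not depend on $j$.
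\end{proof}

\subsection{Graph Condition for Localizability}

We define the condition for an integer $r\ge2$, assuming that $m\ge r$ and that every follower has exactly $r$ neighbors. The planar problem is the case $r=2$.

\begin{defn}\label{merge}
Start with the list of sets $\V_l$ and $B_i$, $i\in\V_f$. As long as two members of the list share at least $r$ agents, replace them by their union. The members of the final list are the \emph{clusters}, and the one containing $\V_l$ is the \emph{leader cluster} $\K$. The graph is \emph{mergeable} if $\K=\V$.
\end{defn}

There are at most $n-m$ merges, so the clusters are found in polynomial time. Two clusters that share $r$ agents coincide. The result is independent of the order of the merges. Indeed, by induction every set formed in one run lies in a cluster of any other run, and no cluster contains another cluster of the same run.

Gluing overlapping patches is a standard way to prove uniqueness, and it gives part (1) of the next lemma. The substance is part (2), which says that nothing else guarantees uniqueness. We obtain the points from the kernel of a matrix with a prescribed zero pattern, a classical device in matroid theory and scene analysis \cite{mason,whiteley}. The additional idea is to force one dependency by \emph{linear} conditions on the columns. The required ranks can then be checked with the following form of Rado's theorem \cite{rado,perfect}.

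\medskip\noindent
\textbf{Rado's theorem.} \emph{Let $\Lambda_u$, $u\in\Omega$, be finitely many subspaces of a finite-dimensional vector space. There are vectors $a_u\in\Lambda_u$ that span the whole space if and only if $\operatorname{codim}\sum_{u\in\Omega'}\Lambda_u\le|\Omega\setminus\Omega'|$ for every $\Omega'\subseteq\Omega$.}

\begin{lemma}\label{lifting}
(\textbf{Existence of Liftings}) Let $m\ge r\ge2$, and let every follower have exactly $r$ neighbors.
\begin{enumerate}[(1)]
\item Every lifting of an $r$-independent family in $\F^{r-1}$ vanishes on $\K$.
\item For every $v\notin\K$, there are an $r$-independent family $x_u\in\Q^{r-1}$, $u\in\V$, and a lifting $z\in\Q^n$ of it with $z_v\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two affine functions on $\F^{r-1}$ that agree at $r$ affinely independent points are equal. By induction over the merges, a lifting agrees with one affine function on each cluster. On $\K$ this function vanishes at $r$ leaders, so it is zero.

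(2) \textbf{Step 1. Tight sets.} Let $L=\{1,\dots,r\}$ and $R=\V\setminus L$. For each leader $j>r$, put $B_j=L\cup\{j\}$. Now every $B_j$, $j\in R$, has $r+1$ elements, contains $j$, and lies in a cluster. For $S\subseteq R$ and $Y\subseteq\V$, define
\[
f_S(Y)=|Y|-|\{j\in S: B_j\subseteq Y\}| .
\]
Comparing the contributions of each $B_j$ gives
\begin{equation}\label{submod}
f_S(Y\cup Y')+f_S(Y\cap Y')\le f_S(Y)+f_S(Y').
\end{equation}
Let $I\subseteq R$ be maximal under inclusion subject to $f_I(Y)\ge r$ for all $Y$ with $|Y|\ge r$. The empty set has this property, so $I$ exists. Call $Y$ \emph{tight} if $|Y|\ge r$ and $f_I(Y)=r$. We need three facts.
\begin{enumerate}[(T1)]
\item Two tight sets that share $r$ agents have tight union and intersection. This follows from \eqref{submod}.
\item If $j\in I$, then $B_j$ is tight. If $j\in R\setminus I$, then $B_j$ lies in a tight set, because $j$ cannot be added to $I$.
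\item If $Y\supseteq L$ is tight, then $Y\setminus L\subseteq I$. Indeed, exactly $|Y\setminus L|$ indices $j\in I$ have $B_j\subseteq Y$, and each of them belongs to $Y\setminus L$.
\end{enumerate}

\textbf{Step 2. Choice of a dependency.} Let $\mathcal X$ consist of all $r$-element subsets of $\V$ and the set $L\cup\{v\}$. We define index sets $P\subseteq J\subseteq I$ and an agent set $D$.

\textbf{Case (i).} No tight set contains $L\cup\{v\}$. Put $J=I$ and $P=D=\emptyset$.

\textbf{Case (ii).} Some tight set contains $L\cup\{v\}$. By (T1), the intersection $T$ of all such sets is tight. It lies in no cluster, since the only cluster containing $L$ is $\K$. Choose $U$ minimal among the tight subsets of $T$ that have more than $r$ agents and lie in no cluster. Since $U$ is tight and $|U|>r$, there is $c\in I$ with $B_c\subseteq U$. The set $B_c$ is tight and lies in a cluster, so $B_c\ne U$. Choose a maximal tight set $Q$ with $B_c\subseteq Q\subsetneq U$. By the minimality of $U$, the set $Q$ lies in a cluster. Put
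\[
J=I\setminus\{c\},\qquad D=U\setminus Q,\qquad P=\{j\in I: B_j\subseteq U,\ B_j\not\subseteq Q\}.
\]
Since $U$ and $Q$ are tight, $|P|=|D|\ge1$.

In both cases,
\begin{equation}\label{base}
f_J(Y)\ge|X|\qquad\text{whenever } X\in\mathcal X \text{ and } Y\supseteq X .
\end{equation}
This follows from $f_J\ge f_I$ unless $X=L\cup\{v\}$ and $Y$ is tight. In that event we are in Case (ii) and $Y\supseteq T\supseteq B_c$, so $f_J(Y)=r+1$.

In Case (ii) we also have the following two properties.
\begin{enumerate}[(P1)]
\item If $\emptyset\ne D'\subsetneq D$, then at least $|D'|+1$ indices $j\in P$ have $B_j\cap D'\ne\emptyset$.
\item If $Y\supseteq X\in\mathcal X$, $Y\cap D=\emptyset$, and $B_j\subseteq Y\cup D$ for all $j\in P$, then $f_J(Y)\ge|X|+1$.
\end{enumerate}
For (P1), the set $U\setminus D'$ lies strictly between $Q$ and $U$, so it is not tight. If $\nu$ is the number of indices in question, then $r+1\le f_I(U\setminus D')=r-|D'|+\nu$.

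For (P2), put $Y_0=Y\cap Q$, so that $B_j\subseteq Y_0\cup D$ for all $j\in P$. We claim that $f_J(Y_0)\ge r+1$. If $B_c\subseteq Y_0$, then $f_J(Y_0)=f_I(Y_0)+1\ge r+1$. Otherwise, $|P|=|D|$ and $|Y_0\cup D|>r$ give
\[
f_J(Y_0)=f_I(Y_0)\ge f_I(Y_0\cup D)\ge r .
\]
Suppose that $f_J(Y_0)=r$. Then $|Y_0|\ge r$ and $Y_0\cup D$ is tight. It misses an agent of $B_c$, so it is a proper subset of $U$ and therefore lies in a cluster. This cluster shares $Y_0$ with the cluster containing $Q$. The two clusters thus coincide and contain $U$, a contradiction. This proves the claim. Since $f_J(Q)=r+1$, inequality \eqref{submod} yields
\[
f_J(Y)\ge f_J(Y\cup Q)+f_J(Y_0)-f_J(Q)\ge f_J(Y\cup Q)=f_I(Y\cup Q)+1 .
\]
It remains to see that $f_I(Y\cup Q)\ge|X|$. This is clear if $|X|=r$. If $X=L\cup\{v\}$, then $Y\cup Q$ contains $X$ and misses the nonempty set $D\subseteq T$, so it is not tight. This proves (P2).

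\textbf{Step 3. A matrix with the required ranks.} For $u\in\V$, let $\Lambda_u\subseteq\Q^J$ be the space of vectors $a$ with $a_j=0$ whenever $u\notin B_j$, subject to the further condition
\begin{equation}\label{zerosum}
\sum_{j\in P}a_j=0\qquad\text{if } u\in D .
\end{equation}
We claim that there is a matrix $A\in\Q^{J\times\V}$, with column $u$ in $\Lambda_u$, whose columns outside $X$ span $\Q^J$ for every $X\in\mathcal X$. The matrices with columns in the $\Lambda_u$ form a vector space over an infinite field, and each spanning condition is the nonvanishing of some minor. So it suffices to treat one $X$ at a time. By Rado's theorem, we must prove for every $Y\supseteq X$ that
\begin{equation}\label{radocond}
\dim\{\omega\in\Q^J:\ \omega\perp\Lambda_u\text{ for all }u\notin Y\}\le|Y|-|X| .
\end{equation}

For $u\notin D$, the condition $\omega\perp\Lambda_u$ says that $\omega$ vanishes on $\{j\in J:u\in B_j\}$. For $u\in D$, it says that on this set $\omega$ is a multiple of the indicator vector of $P$. There are $|Y|-f_J(Y)$ coordinates $\omega_j$ with $B_j\subseteq Y$. Among the other coordinates, those with $j\notin P$ vanish.

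On the set $\{j\in P:B_j\not\subseteq Y\}$, join $j$ and $j'$ when $B_j\cap B_{j'}$ meets $D\setminus Y$. Then $\omega$ is constant on each connected component. The constant is zero if some $B_j$ of the component has an agent outside $Y\cup D$. Let $P_1,\dots,P_\tau$ be the components that have no such agent. The dimension in \eqref{radocond} is at most $|Y|-f_J(Y)+\tau$, so it is enough to show that
\begin{equation}\label{goal}
f_J(Y)\ge|X|+\tau .
\end{equation}
For $\tau=0$, which includes Case (i), this is \eqref{base}. Otherwise put $D_s=\bigcup_{j\in P_s}B_j\setminus Y$. These are disjoint nonempty subsets of $D$, and $P_s$ consists of all $j\in P$ for which $B_j$ meets $D_s$. If some $D_s$ equals $D$, then $\tau=1$, $P_s=P$ and $Y\cap D=\emptyset$, so (P2) gives \eqref{goal}. If no $D_s$ equals $D$, then \eqref{base} and (P1) give
\[
|X|\le f_J(Y\cup D_1\cup\dots\cup D_\tau)\le f_J(Y)+\sum_{s=1}^\tau\bigl(|D_s|-|P_s|\bigr)\le f_J(Y)-\tau .
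\]
Hence $A$ exists.

\textbf{Step 4. The points and the lifting.} Let $Z=\ker A\subseteq\Q^n$. By Step 3, the rows of $A$ are independent, and the restriction map $Z\to\Q^X$ is onto for every $X\in\mathcal X$. We next show that
\begin{equation}\label{dimr}
\dim Z|_{B_i}\le r\qquad\text{for every } i\in R .
\end{equation}
It suffices to find $Y\supseteq B_i$ and $|Y|-r$ independent vectors in the row space of $A$ that are supported in $Y$. Note that row $j$ is supported in $B_j$.
\begin{itemize}
\item If $i\in J$, take $Y=B_i$ and row $i$.
\item If $i\in R\setminus I$, take a tight set $Y\supseteq B_i$ by (T2). In Case (ii) we have $B_c\not\subseteq Y$. Otherwise $Y\cup T$ would be a tight set containing $L$ and $i$, contrary to (T3). So in both cases $|Y|-r$ indices $j\in J$ have $B_j\subseteq Y$.
\item If $i=c$ in Case (ii), take $Y=Q$. There are $|Q|-r-1$ indices $j\in J$ with $B_j\subseteq Q$, and none is in $P$. By \eqref{zerosum}, the sum of the rows in $P$ is also supported in $Q$, and it is independent of those rows.
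\end{itemize}

Choose $y^0,\dots,y^{r-1}\in Z$ so that $y^0$ has no zero entry and their restrictions to every $r$-element set are independent. By the surjectivity above, this asks only that finitely many nonzero polynomials on $Z^r$ do not vanish. Also choose $y\in Z$ with $y|_L=0$ and $y_v=1$. Define
\[
x_u=\frac{(y^1_u,\dots,y^{r-1}_u)}{y^0_u},\qquad z_u=\frac{y_u}{y^0_u}.
\]
The family $x$ is $r$-independent, and $z_v\neq0$. By \eqref{dimr}, on each $B_i$ the vector $y$ is a linear combination of $y^0,\dots,y^{r-1}$. Thus $z_u$ is an affine function of $x_u$ on $B_i$. For a leader $j>r$, this function vanishes on $L\subseteq B_j$, so $z_j=0$. Hence $z$ is a lifting.
\end{proof}

We now return to the plane and take $r=2$ in Definition \ref{merge}.

\begin{theorem}\label{main}
(\textbf{Graph Condition for Localizability}) Under Assumption \ref{two}, the following are equivalent for a follower $v$:
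\begin{enumerate}[(a)]
\item $v$ belongs to the leader cluster $\K$;
\item $v$ is localizable at every collision-free configuration;
\item $v$ is identifiable at every collision-free configuration.
\end{enumerate}
If they fail, there are two indistinguishable collision-free configurations with rational coordinates that differ at $v$. In particular, $\Wff$ is invertible at every collision-free configuration if and only if $\G$ is mergeable.
\end{theorem}

\begin{proof}
Lemma \ref{lifting}(1) with $\F=\CC$ and Lemma \ref{algebraic}(1) give (a)$\Rightarrow$(b)$\Rightarrow$(c). If $v\notin\K$, take $x,z\in\Q^n$ from Lemma \ref{lifting}(2). By Lemma \ref{algebraic}(2), the configurations $x\pm\iota z$ are collision-free and indistinguishable. They differ at $v$, so (c) fails.
\end{proof}

\begin{remark}
Excluding collinear triples does not enlarge the set of followers satisfying (b). For $x,z$ as above, the points $p_u=1/(x_u-\iota)$ are distinct and lie on a circle. If $z_u=\alpha+\beta x_u$ on $B_i$, then $z_up_u=\beta+(\alpha+\beta\iota)p_u$ there. So $(z_up_u)_{u\in\V}$ is a lifting of $p$ that is nonzero at $v$.
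\end{remark}

\subsection{Relation to \texorpdfstring{$\kappa$}{kappa}-Layer Graphs}

In a $\kappa$-layer graph \cite{fxl}, the agents are partitioned into layers, and the leaders form the lowest one. Two rules are imposed. First, for each directed cycle there are two further agents $k,g$, in layers below those of the cycle, such that each agent of the cycle senses $k$ or $g$ and is joined to $\{k,g\}$ by two disjoint paths. Second, each neighbor of a follower on no cycle lies either in a lower layer, or on a cycle and in a layer that is not higher.

Under Assumption \ref{two}, each agent of a cycle senses its successor and exactly one of $k,g$, and both $k$ and $g$ occur. The cycle therefore splits into an even number of maximal \emph{arcs}, whose agents alternately sense $k$ and $g$.

\begin{corollary}\label{layer}
Under Assumption \ref{two}, a $\kappa$-layer graph is localizable at every collision-free configuration if and only if each directed cycle has exactly two arcs.
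\end{corollary}

\begin{proof}
Suppose that every cycle has two arcs. The sets $B_i$ of consecutive agents of an arc share two agents, so they merge. The two resulting sets both contain the first agent of each arc, so they merge too. Thus the cycle and $k,g$ lie in one cluster. We now use induction on the layers. A follower on a cycle belongs to $\K$ because its $k$ and $g$ do. Every other follower of the same layer then has both neighbors in $\K$, and so belongs to $\K$. Theorem \ref{main} applies.

Conversely, let a cycle $i_1,\dots,i_\ell$ have $2s\ge4$ arcs. Let $i_t$ sense $i_{t+1}$ and $b_t\in\{k,g\}$, with indices modulo $\ell$. When $z_k=z_g=0$, its constraints read
\[
\frac{z_{i_t}}{p_{i_t}-p_{b_t}}=\frac{z_{i_{t+1}}}{p_{i_{t+1}}-p_{b_t}} .
\]
They have a nonzero solution exactly when
\begin{equation}\label{product}
\prod_{t=1}^\ell\frac{p_{i_t}-p_{b_t}}{p_{i_t}-p_{b_{t-1}}}=1 .
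\end{equation}
The map $\varphi(w)=(w-p_k)/(w-p_g)$ is a bijection from $\CC\setminus\{p_k,p_g\}$ to $\CC\setminus\{0,1\}$. The factor in \eqref{product} is $\varphi(p_{i_t})$ at the first agent of a $k$-arc, $1/\varphi(p_{i_t})$ at the first agent of a $g$-arc, and $1$ elsewhere. Place these first agents so that $\varphi=2^a$, with $a=1,3,\dots,2s-3$ and $3s-2$ for the $k$-arcs, and $a=2,4,\dots,2s-2$ and $2s-1$ for the $g$-arcs. The exponents are distinct and the two groups have equal sums, so \eqref{product} holds. Place the other agents without collisions. The $\ell$ rows of $W_f$ belonging to the cycle involve $\ell+2$ columns and annihilate three independent vectors there, namely $\mathbf 1$, $p$ and $z$. These rows are therefore dependent, and $\Wff$ is singular.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 4.2]{fxl} eliminates a cycle to obtain one linear relation among $p_i,p_k,p_g$, and concludes that the coefficient of $p_i$ is nonzero. When \eqref{product} holds, all three coefficients vanish.
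\end{remark}

\section{Distributed Localization with Local Relative Positions}\label{protocol}

Let $p(t)$ be continuously differentiable. As in \cite{fxl}, the leaders know their positions, the followers know their velocities in the global frame, and neighboring followers communicate in both directions. The distributed protocol of \cite{fxl} is
\begin{equation}\label{estimator}
\dot{\hat p}_f=-\Wff^H\bigl(\Wff\hat p_f+W_{fl}p_l\bigr)+\dot p_f .
\end{equation}

\begin{assumption}\label{bounded}
There are constants $0<\delta\le\Delta$ with $\delta\le|p_a(t)-p_b(t)|\le\Delta$ for all $a\ne b$ and $t\ge0$.
\end{assumption}

Give the initial sets in Definition \ref{merge} depth $0$, and give a union a depth one greater than the larger depth of its two parts. If $\G$ is mergeable, let $h\le n-m$ be the depth of $\V$ in some run.

\begin{theorem}\label{stability}
(\textbf{Stability Analysis}) Let Assumption \ref{two} hold.
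\begin{enumerate}[(1)]
\item If $\G$ is mergeable, then along every motion satisfying Assumption \ref{bounded}, the error $e_f=\hat p_f-p_f$ of \eqref{estimator} obeys
\[
\|e_f(t)\|_2\le\exp(-\gamma t)\|e_f(0)\|_2,\qquad \gamma=\bigl((n-m)\Delta\rho(2\rho)^h\bigr)^{-2},\quad \rho=\Delta/\delta .
\]
\item If $\G$ is not mergeable, then no estimator driven by the leader positions, the velocities and the local relative positions converges along all motions satisfying Assumption \ref{bounded} and for all local frames.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $t$. Let $z\in\CC^n$ vanish on $\V_l$, and put $\eta=\Wff z_f$. Define the slopes $s_{ab}=(z_b-z_a)/e_{ab}$, and let $\osc(S)$ be the largest distance between two slopes of pairs in $S\subseteq\V$. Then $\osc(\V_l)=0$. For $\N_i=\{j,k\}$,
\[
s_{ik}-s_{ij}=\eta_i,\qquad s_{jk}-s_{ij}=\eta_i\frac{e_{ik}}{e_{jk}},\qquad s_{jk}-s_{ik}=\eta_i\frac{e_{ij}}{e_{jk}},
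\]
so $\osc(B_i)\le\rho|\eta_i|$. Suppose that $S$ and $S'$ share agents $a\neq b$. For $u\in S\setminus S'$ and $u'\in S'\setminus S$,
\[
s_{uu'}-s_{ab}=\frac{(s_{au'}-s_{ab})e_{au'}-(s_{au}-s_{ab})e_{au}}{e_{uu'}} .
\]
Hence $\osc(S\cup S')\le2\rho\,(\osc(S)+\osc(S'))$. Induction over the merges gives $\osc(\V)\le\rho(2\rho)^h\|\eta\|_1$. Since $z_1=0$ and $s_{12}=0$, we have $|z_u|\le\Delta\osc(\V)$ for all $u$. Therefore $\gamma\|z_f\|_2^2\le\|\Wff z_f\|_2^2$. Finally, $W_fp=0$ gives $\dot e_f=-\Wff^H\Wff e_f$, so
\[
\frac{d}{dt}\|e_f\|_2^2=-2\|\Wff e_f\|_2^2\le-2\gamma\|e_f\|_2^2 .
\]

(2) Translate the two configurations of Theorem \ref{main} along a common path. Both motions satisfy Assumption \ref{bounded}, and for suitable local frames they supply identical data. The two positions of $v$ differ by a nonzero constant, so the estimate cannot converge to both.
\end{proof}

\begin{remark}
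The proof of (1), with $h=n-m$, also covers switching among mergeable graphs. Some uniformity such as Assumption \ref{bounded} is needed, although none is stated in \cite[Theorem 5.1]{fxl}. For one follower sensing two leaders and $p(t)=\exp(t)p(0)$, the error satisfies $\dot e_f=-C\exp(-2t)e_f$ with a constant $C>0$. A nonzero error then does not tend to zero.
\end{remark}

\section{Localizability in Higher Dimensions}\label{dimension}

Let every follower have exactly $r$ neighbors. We consider two sensing models.

In the first, the agents lie in $\R^r$ and measure relative positions in unknown right-handed frames. A configuration $q$ is indistinguishable from $p$ if $q_l=p_l$ and, for each follower $i$, some $R_i\in SO(r)$ satisfies $q_j-q_i=R_i(p_j-p_i)$ for all $j\in\N_i$. Identifiability is defined as before.

In the second, the agents form an $r$-independent family in $\R^{r-1}$. Each follower knows its barycentric coordinates \cite{khan,diao}, that is, the unique numbers $a_{ij}$ with $\sum_{j\in\N_i}a_{ij}=1$ and $p_i=\sum_{j\in\N_i}a_{ij}p_j$. Follower $v$ is \emph{barycentrically localizable} if the equations $q_i=\sum_{j\in\N_i}a_{ij}q_j$, $i\in\V_f$, and $q_l=p_l$ force $q_v=p_v$.

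\begin{theorem}\label{higher}
(\textbf{Graph Condition in Any Dimension}) Let $m\ge r\ge2$, and let every follower have exactly $r$ neighbors. The following are equivalent for a follower $v$:
\begin{enumerate}[(a)]
\item $v$ belongs to the leader cluster $\K$;
\item $v$ is identifiable at every $r$-independent configuration in $\R^r$;
\item $v$ is barycentrically localizable at every $r$-independent configuration in $\R^{r-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A configuration $q$ with $q_l=p_l$ solves the barycentric equations exactly when each coordinate of $q-p$ is a lifting of $p$. So (a)$\Leftrightarrow$(c) is Lemma \ref{lifting}.

Assume (a), and let $q$ be indistinguishable from an $r$-independent $p$. On each initial set of Definition \ref{merge}, an orientation-preserving isometry sends $p_u$ to $q_u$, and on $\V_l$ we take the identity. Two such isometries that agree at $r$ affinely independent points agree on a hyperplane, and hence everywhere. Induction over the merges gives $q_u=p_u$ on $\K$. This proves (b).

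If (a) fails, take $x,z$ from Lemma \ref{lifting}(2), and put $p_u=(x_u,z_u)$ and $q_u=(x_u,-z_u)$. Both configurations are $r$-independent because $x$ is. They agree on $\V_l$ and differ at $v$. The points $p_u$, $u\in B_i$, lie in a hyperplane. Reflection in that hyperplane, followed by the sign change of the last coordinate, preserves orientation and sends these points to the $q_u$. So $q$ is indistinguishable from $p$, and (b) fails.
\end{proof}

\begin{remark}
For $r=3$, statement (b) concerns spatial networks with three neighbors per follower and no three agents collinear. Coplanar agents are allowed.
\end{remark}

\section{Localizability with Three Neighbors}\label{three}

We return to the plane and drop Assumption \ref{two}. Each follower now imposes \eqref{cc} for all pairs of its neighbors.

\subsection{Drawings of a Sensing Graph}

\begin{defn}
An \emph{$\F$-drawing} of $\G$ is an injective map $\V\to\F^2$ under which $\V_l$ and each $B_i$ are collinear. It is \emph{flat} if all agents lie on one line.
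\end{defn}

The proof of part (2) below adapts the averaging technique of rigidity theory; see \cite{cw}.

\begin{lemma}\label{drawing}
(\textbf{Geometric Condition})
\begin{enumerate}[(1)]
\item All followers are localizable at every collision-free configuration if and only if every $\CC$-drawing is flat.
\item All followers are identifiable at every collision-free configuration if and only if every $\R$-drawing is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a non-flat $\F$-drawing, choose affine coordinates $(x,z)$ such that the leaders lie on $z=0$ and the values $x_u$ are distinct. No $B_i$ lies on a vertical line, so $z$ is a nonzero lifting of $x$. Lemma \ref{algebraic} gives both ``only if'' statements. Conversely, a nonzero lifting $z$ of a collision-free $p$ gives the non-flat $\CC$-drawing $u\mapsto(p_u,z_u)$. This proves (1).

Now let $q$ be indistinguishable from a collision-free $p$, with $q_v\ne p_v$. For $|\lambda|=1$, put $\pi_u=\lambda q_u+\bar\lambda\bar p_u\in\CC=\R^2$. For $j\in\N_i$,
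\[
\pi_j-\pi_i=2\exp(\vartheta_i\iota/2)\operatorname{Re}\bigl(\lambda\exp(\vartheta_i\iota/2)e_{ij}\bigr),
\]
so $B_i$ is mapped into a real line. The leaders are mapped into the real axis. Each equality $\pi_a=\pi_b$ with $a\ne b$ holds for at most two values of $\lambda$, since $p_a\ne p_b$. Likewise $\operatorname{Im}\pi_v=\operatorname{Im}(\lambda(q_v-p_v))$ vanishes for only two values. Any other $\lambda$ gives a non-flat $\R$-drawing.
\end{proof}

\subsection{Complexity of Localizability}

Let $\exists\F$ be the class of problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a solution over $\F$. Both $\exists\R$ and $\exists\CC$ contain NP. We encode arithmetic by the classical von Staudt constructions, as in the universality and hardness results of \cite{mnev,kmm,roy}. In those results, some non-incidences or the distinctness of lines are prescribed. A drawing has only distinct points, so we must also exclude partial collapses onto a line.

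\begin{theorem}\label{hard}
(\textbf{Hardness with Three Neighbors}) Consider graphs in which every follower has two or three neighbors. Deciding whether some follower fails to be localizable at some collision-free configuration is $\exists\CC$-complete. The same problem for identifiability is $\exists\R$-complete. Both statements hold already for two leaders.
\end{theorem}

\begin{proof}
By Lemma \ref{drawing}, we must show that the existence of a non-flat $\F$-drawing is $\exists\F$-complete. Collinearity is given by polynomial equations. The condition that polynomials $g_1,\dots,g_k$ do not all vanish is expressed by $\sum t_ig_i=1$ with new variables $t_i$, and this covers injectivity and non-flatness. So the problem lies in $\exists\F$. For hardness, we start from a nonempty system of equations of the forms $x=1$, $x+y=z$ and $xy=z$. Every polynomial system is brought to this form in polynomial time by naming intermediate results.

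\textbf{Step 1. Distinct values.} We construct a system $\Sigma$ of equations $a+b=c$ and $ab=c$, with a distinguished variable $e$ set to $1$ that is never a factor. Every solution of $\Sigma$ will give a solution of the original system. If the original system is solvable, $\Sigma$ will have a solution with distinct nonzero values.

Replace each variable $x$ by a sum $x'+x''+x'''$ of three new variables, called parts, and expand. Each equation becomes $\sum\mu_t=\sum\mu'_t$ with at most nine monomials on each side, repetitions allowed. Each monomial is $1$, a part, or a product of two parts. For each equation, take new variables $s_0,\dots,s_9$ and form the lists
\[
s_0,\mu_1,s_1,\mu_2,\dots,\mu_9,s_9\qquad\text{and}\qquad s_9,\mu'_1,s_8,\mu'_2,\dots,\mu'_9,s_0,
\]
omitting absent monomials. The variables of $\Sigma$ are $e$, the parts, the $s_t$, one variable for each distinct quadratic monomial, and one for each initial sum of two or more terms of a list. The two complete sums of an equation share one variable. The equations of $\Sigma$ define the quadratic monomials and the successive sums. Since the $s_t$ cancel, a solution of $\Sigma$ solves the original system.

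Conversely, fix a solution of the original system. Treat all $x'$, $x''$ and $s_t$ as indeterminates, and put $x'''=x-x'-x''$. The parts are pairwise non-proportional polynomials of degree one. By unique factorization, distinct monomials become distinct nonzero polynomials, and they involve no $s_t$. Each remaining variable of $\Sigma$ involves a nonempty set of the $s_t$. Two different variables involve the same set only if they are consecutive initial sums differing by a monomial. So all variables become distinct nonzero polynomials, and a suitable evaluation gives distinct nonzero values.

\textbf{Step 2. Collinear triples.} Take labels $O,E_1,E_2$, and for each variable $a$ of $\Sigma$ a label $X_a$ and the triple $\{O,E_1,X_a\}$. For each equation $ab=c$, take new labels $Y,Y',Z,Z'$ and the triples
\begin{equation}\label{mult}
\{X_e,Y,Z\},\quad\{X_a,Y',Z\},\quad\{X_b,Y,Z'\},\quad\{X_c,Y',Z'\}.
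\end{equation}
For each equation $a+b=c$, take new labels $Y,Z,M$ and the triples
\begin{equation}\label{add}
\{X_a,Y,Z\},\quad\{E_1,Y,M\},\quad\{E_2,X_b,M\},\quad\{M,Z,X_c\}.
\end{equation}
In addition, each $Y$ and $Y'$ forms a triple with $O,E_2$, and each $Z$ and $Z'$ forms a triple with $E_1,E_2$. We claim that the labels can be placed at distinct points of $\F^2$, not all on a line and with every triple collinear, if and only if the original system is solvable over $\F$.

Consider such a placement. If $O,E_1,E_2$ were on a line, that line would contain all labels of types $X,Y,Y',Z,Z'$, and then each $M$ as well. So they are not collinear. Choose projective coordinates with $O=[0:0:1]$, $E_1=[1:0:0]$, $E_2=[0:1:0]$ and $X_e=[1:0:1]$. The points of the three sides, other than the vertices, are
\[
X(\alpha)=[\alpha:0:1],\qquad Y(\beta)=[0:\beta:1],\qquad Z(\zeta)=[1:-\zeta:0]
\]
with nonzero parameters. Three such points are collinear exactly when $\beta=\alpha\zeta$. Assign values to the variables by $X_a=X(a)$. In \eqref{mult}, write $Y=Y(t)$. The first three triples give $Z=Z(t)$, $Y'=Y(at)$ and $Z'=Z(t/b)$, and the fourth is collinear exactly when $c=ab$. In \eqref{add}, with $Y=Y(t)$, the first three triples give $Z=Z(t/a)$ and $M=[b:t:1]$, and the fourth is collinear exactly when $c=a+b$. Thus $\Sigma$ is solvable.

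Conversely, take a solution of $\Sigma$ with distinct nonzero values, and use the same formulas with a separate parameter $t$ for each equation. Factors $a,b$ differ from $1$, so all points are distinct for parameters outside finitely many hyperplanes. A projective transformation moves the points into $\F^2$. This proves the claim.

\textbf{Step 3. The sensing graph.} Let $O$ and $E_1$ be the leaders. Make each other label a follower that senses the other two labels of one triple containing it. For each triple, add a new follower that senses its three labels. A drawing of this graph makes every triple collinear, and it is flat if the labels are collinear. Conversely, a placement from Step 2 extends to a drawing by putting each new follower at an unused point of its line. So the graph has a non-flat $\F$-drawing exactly when the original system is solvable over $\F$. The construction takes polynomial time.
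\end{proof}

\begin{remark}
Unless $\mathrm{NP}=\mathrm{coNP}$, no condition with a polynomially checkable certificate, such as a layer decomposition or a sequence of merges, characterizes the three-neighbor graphs that are always localizable. Also, applying the construction to $x^2+1=0$ gives a graph whose followers are always identifiable but not always localizable. So even the equivalence of (b) and (c) in Theorem \ref{main} fails with three neighbors.
\end{remark}

\section{Examples}\label{examples}

\textbf{A $\kappa$-layer graph that is not mergeable.} Let $\V_l=\{1,2\}$ and
\[
\N_3=\{4,1\},\qquad\N_4=\{5,2\},\qquad\N_5=\{6,1\},\qquad\N_6=\{3,2\}.
\]
This is a $2$-layer graph whose only cycle has four arcs. No two initial sets share two agents, so $\K=\V_l$. With $p_1=1$ and $p_2=-1$, equation \eqref{product} reads $\varphi(p_3)\varphi(p_5)=\varphi(p_4)\varphi(p_6)$, where $\varphi(w)=(w-1)/(w+1)$. Since $\varphi(w)\varphi(-w)=1$, the matrix $\Wff$ is singular whenever $p_5=-p_3$ and $p_6=-p_4$. This includes the regular hexagon with $p_3=\exp(\pi\iota/3)$ and $p_4=\exp(2\pi\iota/3)$.

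For the same graph, consider
\[
p=(-3,\ 3,\ 3\iota,\ 1+4\iota,\ 6\iota,\ -1+4\iota).
\]
Each $B_i$ is collinear and the leaders are real. Hence $p$ and $\bar p$ are indistinguishable, and no follower is identifiable at $p$.

\medskip\noindent
\textbf{Mergeable graphs that are not $\kappa$-layer graphs.} Let $\V_l=\{1,2\}$ and $n\ge5$. List the agents as $1,3,4,\dots,n,2$, and let each follower sense the two agents next to it in the list. Consecutive sets $B_i$ share two agents, so the graph is mergeable and Theorem \ref{stability}(1) applies. In a layer decomposition, the cycle on $\{3,4\}$ would put agent $5$ below agent $3$, while the cycle on $\{4,5\}$ would put agent $3$ below agent $5$. So none exists.

\section{Conclusion}\label{conclusion}

When each planar follower uses two neighbors, the followers that can be recovered at every collision-free configuration are exactly those of the leader cluster, whether one uses the complex constraints or any other method. On mergeable graphs, the protocol of \cite{fxl} converges exponentially if the distances stay bounded above and away from zero. The same merging rule is exact for $r$ neighbors and $r$-independent configurations in $\R^r$. With three neighbors in the plane, the problem is coNP-hard. These results concern guarantees over all configurations, and a graph that is not mergeable may still be localizable along a particular motion.

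\end{document}
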